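# A Note on the Probability of Efficiency Prices in the Quadratic Assignment Problem with Gumbel Revenues

Claude

*Autonomous unpublished manuscript*

**1.** Suppose that $n\ge2$ indivisible plants are to occupy $n$ locations. Plant $k$ earns $c_{ki}$ at location $i$ and ships $a_{kl}\ge0$ tons to plant $l$, with $a_{kk}=0$. The freight rates $b_{ij}$ form a metric. The quadratic assignment problem is

**Problem 1.** Find a permutation $\pi$ maximizing $\sum_k c_{k\pi(k)}-\sum_{k,l}a_{kl}b_{\pi(k)\pi(l)}$.

Following [Beckmann and Koopmans], call $\pi$ *sustained by efficiency prices* if there are rents $p_k,z_i$ and commodity prices $q_{kl,i}$ such that

$$c_{ki}-p_k-z_i+\sum_l(a_{kl}q_{kl,i}-a_{lk}q_{lk,i})\le0,\quad\text{with equality if } i=\pi(k),\tag{1}$$

$$q_{kl,j}-q_{kl,i}\le b_{ij},\quad\text{with equality if } a_{kl}>0,\ i=\pi(k),\ j=\pi(l).\tag{2}$$

Adding (1) along any other assignment shows that a sustained assignment solves Problem 1.

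Beckmann and Koopmans concluded that such prices do not exist in general. Their example, like that in [Koopmans and Beckmann], has revenues that do not vary with location, and [Starrett] extends the conclusion to general economies with homogeneous space. [Heffley] showed that prices can exist when revenues do vary, and [Hamilton] took up the question of how likely they are to fail.

The classical argument also gives a test for unequal revenues. Summing (1) over all $k,i$ cancels the commodity prices and leaves

$$\sum_{k,l}a_{kl}b_{\pi(k)\pi(l)}\le\sum_k\Big(c_{k\pi(k)}-\frac1n\sum_i c_{ki}\Big).\tag{3}$$

This excludes prices when freight outweighs locational advantage. We shall show, for Gumbel revenues and under conditions on flows and locations stated below, that prices already fail when freight is a vanishing fraction of locational advantage. We also find the exact order at which they begin to fail.

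**2.** Let the $c_{ki}$ be independent standard Gumbel variables, so that each $e^{-c_{ki}}$ is exponential with mean one. This is the disturbance of the logit model of plant location [Carlton]. Arbitrary plant effects and location effects may be added, since rents absorb them.

Choose the unit of weight so that $b_{ij}\le1$, and put $A_{kl}=a_{kl}+a_{lk}$. Call $\sum_lA_{kl}$ the *tonnage* of plant $k$. Let $\tau>0$ be the largest tonnage, and put
$$\lambda=\tau\sqrt n,\qquad \mathcal P=\Pr(\text{some assignment is sustained by efficiency prices}).$$

**Theorem.** *For independent standard Gumbel revenues:*

*(a) There is an absolute constant $C$ such that $\mathcal P\ge1-C\lambda$ for all flows and all metrics $b\le1$.*

*Suppose further that the $b_{ij}$ are the distances between $n$ points of a $D$-dimensional normed space, and that $n^{-2}\sum b_{ij}\ge\delta>0$. There are positive constants $\gamma,\eta,\tau_0,n_0$, depending only on $D$ and $\delta$, such that the following hold for $n\ge n_0$.*

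*(b) If the average tonnage is at least $\delta\tau$ and $\lambda\le\gamma$, then $\mathcal P\le1-\gamma\lambda$.*

*(c) If all tonnages equal $\tau\le\tau_0$ and all $A_{kl}\le\eta\tau$, then $\mathcal P\le e^{-\gamma(\lambda+\lambda^2)}$.*

*(d) If all tonnages equal $\tau$ and all eigenvalues of $A$ but one lie in $[-\eta\tau,\eta\tau]$, then $\mathcal P\le e^{-\gamma n\min(\tau,\tau^2)}$, whatever the size of $\tau$.*

Part (c) covers equal flows on any regular trading network whose degree exceeds a constant. Part (d) covers equal flows between all pairs, or on a sufficiently good expander. Under the assumptions of either part, as $n\to\infty$,
$$\mathcal P\to1\ \text{ if and only if }\ \tau\sqrt n\to0,\qquad \mathcal P\to0\ \text{ if }\ \tau\sqrt n\to\infty .$$
By comparison, the test (3) says nothing when $\tau=o(\log n)$, since its right side is then of order $n\log n$ at the optimum. I know of no earlier determination of the threshold.

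In the proofs, $C$ and $\gamma$ are positive constants that may change from line to line. They are absolute unless a dependence is indicated. We write $\|\cdot\|$ for the Frobenius norm and $x_\pm=\max(\pm x,0)$.

Besides Chernoff bounds we use two bounded difference inequalities [McDiarmid]. If changing one of $m$ independent arguments changes $f$ by at most $d$, then $\Pr(f\le Ef-s)\le e^{-2s^2/(md^2)}$. If $f$ is a function of a uniform permutation of $n$ objects, and a transposition changes it by at most $d$, then $\log Ee^{f-Ef}\le Cnd^2$.

**3.** We first separate the two effects of freight on a plant's choice of location. Fix $\pi$ and rename the locations so that $\pi$ is the identity. Let $N$ be the cone of revenue matrices whose *linear* assignment problem is solved by the identity. By duality, $X\in N$ exactly when $X_{ki}\le p_k+z_i$ for some $p,z$, with equality on the diagonal. Adding constants to rows or columns preserves $N$.

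Let $\bar b_i$ be the row means of $b$, let $\bar b$ be its overall mean, and put $b^\circ_{ij}=b_{ij}-\bar b_i-\bar b_j+\bar b$. Define
$$G_{ki}=\sum_lA_{kl}(b_{il}-\bar b_l).$$
If all tonnages are equal, use instead $G=Ab^\circ$, which differs by column constants and has the same trace. In either case the rows of $G$ sum to zero and $|G_{ki}|\le2\tau$.

For $q$ satisfying (2), put
$$x_{kl}(i)=q_{kl,i}-q_{kl,l}+b_{il},\qquad y_{kl}(j)=q_{kl,k}+b_{kj}-q_{kl,j},$$
$$e_{ki}=\sum_l\big(a_{kl}x_{kl}(i)+a_{lk}y_{lk}(i)\big).$$
The resulting matrices $e$ form a convex polytope $\mathcal E$. One may read $e_{ki}$ as the inducement to move to $i$ that prices give plant $k$ beyond its true saving in freight.

For two arcs, that is, ordered pairs of indices, define
$$h\big((k,i),(l,j)\big)=A_{kl}(b_{il}+b_{kj}-b_{kl}-b_{ij})_+\le2A_{kl}.$$
For a set $F$ of arcs, let $H(F)$ be the sum of $h$ over unordered pairs of its members.

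**Lemma 1.** *(i) The identity is sustained if and only if $c-G+e\in N$ for some $e\in\mathcal E$.*

*(ii) Every $e\in\mathcal E$ is nonnegative with zero diagonal. If the arcs of $F$ have distinct tails, then $\sum_{(k,i)\in F}e_{ki}\ge H(F)$.*

*(iii) For any ordering of the plants, some $e\in\mathcal E$ has $e_{ki}\le2\sum_{l\text{ before }k}A_{kl}$ for all $k,i$.*

*Proof.* The sum in (1) equals $e_{ki}-G_{ki}$ up to row and column constants. This gives (i).

By (2), $x$ and $y$ lie in $[0,2]$. When $a_{kl}>0$ we also have $x_{kl}(k)=y_{kl}(l)=0$ and
$$x_{kl}(i)+y_{kl}(j)\ge b_{il}+b_{kj}-b_{kl}-b_{ij}.$$
This gives (ii).

For (iii), take $q_{kl,i}=-b_{il}$ if $k$ precedes $l$, so that $x_{kl}=0$. Otherwise take $q_{kl,i}=b_{ki}$, so that $y_{kl}=0$. Both schedules satisfy (2). ∎

For a matrix $X$ and $u\ge0$, set
$$\Psi(X,u)=n!\,\Pr(c-X+ue\in N\text{ for some }e\in\mathcal E),\qquad Q(u)=\Psi(0,u).$$
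The solution of Problem 1 is almost surely unique. Hence, with $\pi$ uniform and $\Psi,G$ depending on $\pi$,

$$\mathcal P=E_\pi\Psi(G,1).\tag{4}$$

The event defining $\Psi$ is a convex set of triples $(c,X,u)$, and the Gumbel density is log-concave. Marginals of log-concave functions are log-concave [Prékopa]. Therefore **$\log\Psi$ is concave**.

By Lemma 1(ii), $c+ue\in N$ implies $c\in N$. Thus $Q(u)$ is a probability conditional on $c\in N$, and $Q(0)=1$.

**4.** We now describe this conditional law. The change of variables below is adapted from the one used for exponential costs in [Mordant].

Write $V(Z)=\sum_{i\in Z}V_i$, and likewise for other weights. We need Cayley's forest formula [Pitman]. If $V$ is a probability vector and $T$ is nonempty, then

$$\sum_\phi\prod_{k\notin T}V_{\phi(k)}=V(T),\tag{5}$$

where $\phi$ ranges over the parent maps of spanning forests with root set $T$.

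**Lemma 2.** *Conditionally on $c\in N$, one can write $e^{-c_{ki}}=U_kV_ie^{r_{ki}}$, and choose a tree with root $o$ and parent map $\phi$, with the following joint law.*

- *$V$ is uniform on the probability simplex.*
- *Given $V$, a rooted tree has probability $\prod_{k\ne o}V_{\phi(k)}$.*
- *Given these, the $U_k$ are independent Gamma(2) variables, except that $U_o$ is standard exponential.*
- *$r_{kk}=r_{k\phi(k)}=0$. The other $r_{ki}$ are the first points of independent Poisson processes of intensities $U_kV_ie^r\,dr$ on $r>0$.*

*Moreover, if the rows of $X$ sum to zero and $|X_{ki}|\le x\le1$, then*

$$\log\Psi(X,0)\ge-\operatorname{tr}X-2\|X\|^2/n-2x.\tag{6}$$

*Proof.* The variables $\xi_{ki}=e^{X_{ki}-c_{ki}}$ are exponential with rates $W_{ki}=e^{-X_{ki}}$. Choose $o$ uniformly, and give arc $(k,i)$ the length $\log(\xi_{ki}/\xi_{kk})$. On the event $c-X\in N$, the shortest paths to $o$ are almost surely unique and form a tree $\phi$.

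Let $V$ be the probability vector proportional to $e^{-\operatorname{dist}(i,o)}$, and put $U_k=\xi_{kk}/V_k$. Then $\xi_{ki}\ge U_kV_i$, with equality exactly on the diagonal and the tree. Conversely, these relations imply $c-X\in N$ and identify the shortest paths.

The $2n-1$ equalities form a spanning tree of the complete bipartite graph, whose incidence matrix is unimodular. The volume element of their logarithms is therefore $dU\,dV/(\prod U_k\prod V_i)$, where $dV=dV_1\cdots dV_{n-1}$. Multiplying by the densities of these logarithms and the survival probabilities of the other entries gives, for fixed $o,\phi$,
$$\prod_kW_{kk}e^{-U_kZ_k}\prod_{k\ne o}W_{k\phi(k)}U_kV_{\phi(k)}\;dU\,dV,\qquad Z_k=\sum_iW_{ki}V_i .$$
For $X=0$ this yields the stated law, by (5) and lack of memory. For general $X$, integration over $U$ gives
$$\Psi(X,0)=E\Big[\prod_k\frac{W_{kk}}{Z_k}\prod_{k\ne o}\frac{W_{k\phi(k)}}{Z_k}\Big],$$
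with expectation under the law for $X=0$.

Apply Jensen's inequality. By symmetry, $E\sum_{k\ne o}X_{k\phi(k)}=-\operatorname{tr}X/n$. Also $\log Z_o\ge-x$ and $E\log Z_k\le\log(\frac1n\sum_iW_{ki})\le\frac1n\sum_iX_{ki}^2$. These give (6). ∎

Give the tree arcs length zero. For every ordered pair $(k,i)$, including diagonal and tree pairs, draw an *extra arc* of length $r$ for each point $r$ of a Poisson process as above. The redundant arcs change nothing. Thus $c+ue\in N$ if and only if every cycle has length at least the sum of $ue_{ki}$ over its arcs. Equivalently, there are numbers $\psi_k$ with

$$r-ue_{ki}\ge\psi_k-\psi_i\quad\text{for every arc }(k,i)\text{ of length }r.\tag{7}$$

We shall expose the tree one path at a time. Put $S_0=T_0=\{o\}$. Draw $x_j$ from $V$ conditioned to lie outside $T_{j-1}$. Let the *segment* $S_j$ be the part outside $T_{j-1}$ of the path from $x_j$ to $o$, and put $T_j=T_{j-1}\cup S_j$. List all vertices as $v_0,\dots,v_{n-1}$, segment by segment, with parents before children. Call $t$ the *position* of $v_t$, and put $P_t=V(\{v_0,\dots,v_{t-1}\})$. A *cut* is a position $t\ge1$ at which a segment starts. The following description is a form of the construction in [Camarri and Pitman].

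**Lemma 3.** *Given $V$, the list is a sample without replacement with probabilities proportional to $V$. Given the list, positions $t\ge2$ are cuts independently with probabilities $P_t$. Given also the cuts, the segments attach independently, $S_j$ to a vertex of $T_{j-1}$ chosen proportionally to $V$.*

*For a fixed set $Z$ of positions which is an initial interval or is contained in $[0,n/4]$,*

$$\gamma|Z|\le U(Z),\ nV(Z)\le C|Z|\tag{8}$$

*except with probability $Ce^{-\gamma|Z|}$. The upper bounds hold for any fixed $Z$, with the same exceptional probability.*

*Proof.* By (5), given the exposed tree $T$, the next segment is a specified path $S$ attached at $a$ with probability
$$\frac{V_a}{V(T)}\cdot\frac{\prod_{i\in S}V_i}{1-V(T)}\cdot V(T\cup S).$$
The stated description gives the same probability. In both, the root has law $V$.

For (8), write $V=Y/\sum Y_i$ with independent standard exponentials $Y_i$. The list is obtained by sorting $\zeta_i=Y_i'/Y_i$, where the $Y_i'$ are further independent standard exponentials. The variable $(1+\zeta_i)Y_i$ is Gamma(2) and independent of $\zeta_i$, and $\Pr(\zeta_i\le1)=1/2$. Hence there are independent Gamma(2) variables $\Gamma_t$ such that, except with probability $Ce^{-\gamma n}$, we have $nV_{v_t}\le2\Gamma_t$ for all $t$ and $nV_{v_t}\ge\Gamma_t/4$ for $t\le n/4$. Chernoff bounds finish the proof. ∎

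The law of Lemma 2 does not involve $A$ or $b$. By symmetry, **the labels $(v_t)$ form a uniform permutation, independent of all the data indexed by positions**.

**5.** The next lemma supplies the prices for part (a).

**Lemma 4.** *There is an absolute $\lambda_0>0$ such that $Q(\lambda_0/\lambda)\ge1/2$.*

*Proof.* Put $u=\lambda_0/\lambda$ and $\sigma=u\tau=\lambda_0/\sqrt n$. The constants below do not depend on $\lambda_0$. For bounded $n$ the claim follows by taking $\lambda_0$ small, since $ue_{ki}\le2\sigma$. So let $n$ be large.

Take $e$ from Lemma 1(iii) for the ordering $(v_t)$. On arcs leaving $v_t$, the value of $ue$ is at most $\epsilon_t=2u\sum_{s<t}A_{v_tv_s}$. Let $\beta_j$ be the sum of $\epsilon_t$ over $S_j$, so that $\beta_0=0$.

*Sizes.* With probability at least $3/4$ we have $U_o,nV_o\le C\sqrt n$ and, for all $j\ge1$,

$$\begin{gathered}\gamma\sqrt{nj}\le U(T_j),\ nV(T_j)\le C\sqrt{nj},\\ U(S_j),\ nV(S_j)\le C\sqrt{n/j}\,\log 2j,\qquad\beta_j\le C\sigma\log2j.\end{gathered}\tag{9}$$

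To see this, note first that with probability $1-o(1)$ the upper bounds in (8) hold for all intervals of length at least $C\log n$, and the lower bounds hold for all such initial intervals. Given such weights, the expected number of cuts in $[2,t]$ is of order $t^2/n$ for $n^{1/3}\le t<n$. For small fixed $\varepsilon$ it follows that
$$\Pr(|T_j|<\varepsilon\sqrt{nj})\le(C\varepsilon^2j)^j/j!,\qquad\Pr(|T_j|>\sqrt{nj}/\varepsilon)\le e^{-\gamma j/\varepsilon^2}.$$
Fix $\varepsilon$ so that these bounds sum to less than $1/20$.

For $j\ge2$, each position beyond $\varepsilon\sqrt{n(j-1)}$ is a cut with probability at least $\gamma\sqrt{j/n}$. Hence $|S_j|\le C\sqrt{n/j}\log2j$ for all $j\ge1$, with a further exceptional probability of $1/20$. Since $\sqrt{n/j}\log 2j\ge\gamma\log n$, the bounds on $U,V$ follow.

Now expose the labels in order. The variable $\epsilon_t$ lies in $[0,2\sigma]$ and has conditional mean at most $4\sigma t/n$. Thus
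$$Ee^{\beta_j/(2\sigma)}\le e^{4|S_j||T_j|/n}\le(2j)^C.$$
Markov's inequality and a union bound complete (9).

*Levels.* We choose the $x_j$ by means of the extra arcs. Every $k\in S_j$ will receive a level $\omega_k=s_j$, starting with $s_0=0$. An extra arc of length $r$ leaving $k$ is said to arrive at time $\omega_k+r$.

At stage $j$, wait from time $s_{j-1}$ for an arc from $T_{j-1}$ to its complement, but no longer than $1/(2\sqrt{nj})$. Let $s_j$ be the time at which the wait ends. If an arc arrives, call it the *entry arc* of $S_j$ and let $x_j$ be its head. Otherwise draw $x_j$ afresh. In both cases $x_j$ has the required law, independently of the time and the tail, so Lemma 3 applies. All levels are at most $1$. Call the tree arc attaching $S_j$ its *exit arc*.

Condition on weights, list and cuts satisfying (9). The arrival rate at stage $j$ is at most $3U(T_{j-1})\le C\sqrt{nj}$. Given the past, $s_j-s_{j-1}$ therefore stochastically dominates a uniform variable on $[0,\gamma/\sqrt{nj}]$. Choose $\theta=\gamma/\sigma$ so that $e^{\theta\beta_j}\le(2j)^{0.01}$. Then

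$$Ee^{-\theta(s_j-s_i)}\le\big(1+\gamma/(\lambda_0\sqrt j)\big)^{-(j-i)},\qquad i<j.\tag{10}$$

Condition also on the levels and on which entry arcs exist. The tails of entry arcs and the heads of exit arcs are then independent. For $S_j$, they lie in $S_i$ with probabilities at most $3U(S_i)/U(T_{j-1})$ and $V(S_i)/V(T_{j-1})$, respectively. The remaining extra arcs $(k,i)$ form an independent Poisson process, restricted to $r>\omega_i-\omega_k$.

*Cycles.* Contract each segment to a node. Replace the length $r$ of an arc $(k,i)$ by $r^*=r+(\omega_k-\omega_i)/2$. This preserves the lengths of closed walks. Entry and exit arcs between nodes $i,j$ have $r^*=|s_j-s_i|/2$, and the remaining extra arcs have $r^*\ge r/2$.

If $c+ue\notin N$, some closed walk in the contracted graph is shorter than the sum of $\beta_j$ over its visits to nodes. So then is some simple cycle or loop, which we call *bad*. Let $K_{ij}$ be the conditional expectation of
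$$\sum_{\text{arcs }i\to j}\exp\big(\theta(\beta_i+\beta_j)/2-\theta r^*\big).$$
By the independence just noted, the expected number of bad cycles is at most
$$\sum_{m\ge1}\operatorname{tr}K^m\le\operatorname{tr}K+\sum_{m\ge2}\|K\|^m.$$

Write $K=K'+K''$, where $K'$ accounts for entry and exit arcs and has zero diagonal. We may assume $\theta\ge4$, so that $\int_0^\infty e^{r-\theta r/2}dr\le4/\theta$. By (9),
$$K''_{ij}\le C\sigma\,((i+1)(j+1))^{-0.45}.$$
Its trace and norm are thus at most $C\lambda_0n^{-0.4}$.

For $1\le i<j$, the squares of $K'_{ij}$ and $K'_{ji}$ are at most $C(ij)^{-0.9}e^{-\theta(s_j-s_i)}$. For $i=0$ they are at most $Cje^{-\theta s_j}$. Use (10), treating $i\ge j/2$ and $i<j/2$ separately:
$$E\|K'\|^2\le C\sum_{j\ge1}\Big[\lambda_0j^{-1.3}+j\big(1+\gamma/(\lambda_0\sqrt j)\big)^{-j/2}\Big].$$
This bound is independent of $n$ and tends to zero with $\lambda_0$, by dominated convergence.

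For small $\lambda_0$ we therefore have $\operatorname{tr}K+\|K\|\le0.1$ with probability at least $0.9$. In that case there is no bad cycle with probability at least $0.9$. Hence $Q(u)\ge\frac34(0.9)^2>\frac12$. ∎

**6.** We turn to the obstruction. Fix $\kappa>0$, and call $\pi$ *typical* if, after the renaming of section 3,
$$\sum_{k,l}A_{kl}(b^\circ_{kl})_-\ge\kappa\tau n.$$
Let $\mu$ be the mean of $h$ when its four indices are independent and uniform. The mean over $i,j$ of $b_{il}+b_{kj}-b_{kl}-b_{ij}$ is $-b^\circ_{kl}$. Hence $\mu\ge\kappa\tau/n$ for typical $\pi$.

**Lemma 5.** *If $\pi$ is typical and $n\ge n_0(\kappa)$, then $Q(u)\le e^{-\gamma\kappa u\lambda}$ for all $u\ge0$.*

*Proof.* For a proper ancestor $k$ of $i$, let $F_{ki}$ be the tree path from $i$ to $k$. If $c+ue\in N$, Lemma 1(ii) requires every extra arc $(k,i)$ to have length at least $uH(F_{ki})$. Thus
$$Q(u)\le Ee^{-uR},\qquad R=\sum U_kV_iH(F_{ki}).$$
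Letting $u\downarrow0$ and using concavity gives $\log Q(u)\le-uER$ for every $u$. Moreover
$$ER\ge E\Big[(1-V_o)\sum_kH(F_{kx_1})\Big].$$

By Lemma 3, with probability at least $\gamma$ we have $V_o\le1/2$ and $|S_1|\ge\sqrt n$. Then at least $\gamma\sqrt n$ of the paths $F_{kx_1}$ each contain at least $\gamma n$ pairs of vertex-disjoint arcs. Averaged over labels, each such pair contributes at least $\mu-10\tau/n^2$, the correction allowing for distinctness of the labels. Hence $ER\ge\gamma\kappa\tau\sqrt n$. ∎

**Lemma 6.** *There are positive $\eta_0,\gamma_1,n_0$, depending only on $\kappa$, with the following property. If $\pi$ is typical, $n\ge n_0$, all $A_{kl}\le\eta_0\tau$, and $u\tau\le1$, then $Q(u)\le e^{-\gamma_1u^2\lambda^2}$.*

*Proof.* We shall choose, in order, a small absolute $\alpha$, a large absolute $B$, and large $\Lambda,L$ depending on $\kappa$. Put
$$\sigma=u\tau,\qquad\ell=4\lceil L/\sigma\rceil,\qquad m=\lfloor\alpha n/\ell^2\rfloor,\qquad t=12m\ell .$$
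By Lemma 5 we may assume $u\lambda$ so large that $m\ge4$. Then $\alpha n/2\le m\ell^2\le\alpha n$. Divide the positions $1,\dots,t$ into $4m$ consecutive blocks, and divide each block into three *thirds* of length $\ell$. We claim that, except with probability $4e^{-m}$, all of the following hold.

(I) The bounds (8) hold for every union of $m$ thirds and every initial interval of length at least $t$.

(II) There are at most $m$ cuts in $[1,t]$.

(III) For any two unions $Z,Z'$ of $m$ thirds each, some walk from $Z$ to $Z'$ has length at most $B/\ell$.

(IV) For any $m$ blocks, the set $F$ of pairs $(v_s,v_{s-1})$ within their middle thirds has $H(F)\ge\alpha\kappa\tau m/512$.

Statement (I) follows from Lemma 3 and a union bound when $L$ is large. Given (I), the expected number of cuts in $[2,t]$ is at most $Ct^2/n\le C\alpha m$. So (II) fails with probability at most $(C\alpha m)^m/m!\le e^{-m}$, for small $\alpha$.

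For (III), fix $Z,Z'$ as sets of positions. Put $J=B'm$, with $B'$ a large integer, and take $B=CB'$ and $t^*=\lceil C\sqrt{nJ}\rceil$. For large $L$ we have $2t\le t^*<n$. Given (I), except with probability $2e^{-\gamma J}$, at least $J$ extra arcs of length at most $B/\ell$ leave $Z$, and there are more than $J$ cuts in $(t,t^*]$.

The heads of these $J$ arcs are independent samples from $V$, independent of the tree. Expose the tree through the segment containing position $t$. Continue by using these heads in turn as the $x_j$, skipping any already exposed. Whether a head is skipped or not, its path to the root first meets the currently exposed set $T$ at a vertex chosen proportionally to $V$. If the cuts just mentioned exist, then $V(T)\le P_{t^*}$ throughout. The probability that (I) and this bound hold, but all $J$ paths miss $Z'$, is therefore at most
$$\exp(-\gamma Jm\ell/t^*)\le\exp(-\gamma m\sqrt{\alpha B'}).$$
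There are at most $2^{24m}$ pairs $Z,Z'$. A large $B'$ gives (III).

For (IV), fix the blocks and put $w=m\ell/4$. Select from $F$ two groups of $w$ arcs, occupying $4w$ distinct positions. Let $H^*\le H(F)$ be the sum of $h$ between the groups. Suppose for the moment that the $4w$ labels are independent and uniform.

Put $x=\Lambda/\tau$ and $\eta_0=1/(2\Lambda)$, so that $xh\le1$. Take $L$ large enough that $2\Lambda w/n\le1$. With $f_1,\dots,f_w$ the first group and $f$ a uniform arc, define
$$\Phi=E_f\Big[1-\exp\Big(-x\sum_sh(f_s,f)\Big)\Big].$$
Every arc $f'$ has $E_fh(f',f)\le2\tau/n$. Two uses of $1-e^{-y}\ge y/2$ on $[0,1]$ give $E\Phi\ge wx\mu/4$. Changing one $f_s$ changes $\Phi$ by at most $2x\tau/n$. Consequently
$$\Pr(\Phi\le wx\mu/8)\le e^{-\kappa^2w/128}.$$
Given the first group, $Ee^{-xH^*}=(1-\Phi)^w$. Hence
$$\Pr(H^*\le w^2\mu/16)\le e^{-\kappa^2w/128}+e^{-\Lambda\kappa w^2/(16n)}.$$

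The true labels are independent labels conditioned to be distinct, an event of probability at least $e^{-16w^2/n}\ge e^{-m}$. There are at most $2^{4m}$ choices of blocks, and $w^2/n\ge\alpha m/32$. Taking $\Lambda$ and then $L$ large gives (IV).

Suppose now that (I)–(IV) and (7) all hold. At least $3m$ blocks have no cut, and on each of them $\psi$ is nonincreasing with position. For each such block, let $\psi^+$ and $\psi^-$ be the values at the start and end of its middle third.

Set aside the $m$ blocks with largest $\psi^+$, and let $Z$ be the union of their first thirds. From the rest, set aside the $m$ with smallest $\psi^-$, and let $Z'$ be the union of their last thirds. By (III) and (7), each remaining block satisfies
$$\psi^+\le\min_Z\psi\le\max_{Z'}\psi+B/\ell\le\psi^-+B/\ell .$$
Sum (7) along the middle thirds of $m$ remaining blocks. Lemma 1(ii) and (IV) give
$$\alpha\kappa\sigma m/512\le uH(F)\le mB/\ell\le mB\sigma/(4L),$$
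which is false for large $L$. Thus $Q(u)\le4e^{-m}\le e^{-m/2}$, and $m\ge\alpha u^2\lambda^2/(128L^2)$. ∎

**7.** To average over $\pi$ in (4), we need an inequality of the type of [Hanson and Wright] for permutations.

**Lemma 7.** *For $l<k$ let $f_{kl}$ be an $n\times n$ matrix with zero row and column sums and entries of modulus at most $d_{kl}$. Suppose the symmetric nonnegative matrix $d$ has row sums at most $\rho$ and entries at most $\eta\rho$. If $\rho$ is below an absolute constant, then*
$$\log E_\pi\exp\sum_{l<k}f_{kl}(\pi(k),\pi(l))\le C(\rho+n\eta\rho^2).$$

*Proof.* We may assume $n\ge128$ and $\eta\ge32/n$. Split the indices into 128 nearly equal groups and apply Hölder's inequality to the pairs of groups. It then suffices to treat a sum $Y$ involving only indices $k,l\le n/32$, with $\rho\le1/64$. For fixed $n,\eta$, let $M(\rho)$ be the supremum of $\log Ee^Y$ over such sums.

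Put $g_k(i)=\sum_{l<k}f_{kl}(i,\pi(l))$. Given $\pi(1),\dots,\pi(k-1)$, the variable $g_k(\pi(k))$ has mean
$$m_k=-\frac1{n-k+1}\sum_{l<k}g_k(\pi(l))$$
and second moment at most $\frac2n\sum_ig_k(i)^2$. Let $R=\sum_k\big(2m_k+\frac8n\sum_ig_k(i)^2\big)$. Since $e^y\le1+y+y^2$ for $|y|\le1$, successive conditioning gives $Ee^{2Y-R}\le1$. By Cauchy–Schwarz, $Ee^Y\le(Ee^R)^{1/2}$.

On expansion, $R=\sum_{l,l'}R_{ll'}(\pi(l),\pi(l'))$, where each $R_{ll'}$ has zero row and column sums and entries of modulus at most $4\rho/n+8(d^2)_{ll'}$. The terms with $l=l'$ total at most $4\rho+8n\eta\rho^2$. The other terms, combined in pairs, form a sum of the original kind. Its bounding matrix has row sums at most $\rho/4+16\rho^2\le\rho/2$ and entries at most $8\rho/n+16\eta\rho^2\le\eta\rho/2$. Thus
$$M(\rho)\le2\rho+4n\eta\rho^2+\tfrac12M(\rho/2).$$
Iterate, using $M(\rho)\le n\rho$. ∎

**8.** We can now prove the Theorem. Note first that $E_\pi\operatorname{tr}G=\bar b\sum A_{kl}/(n-1)$ lies in $[0,\tau]$.

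*Part (a).* We may assume $\lambda$ small. Lemma 4 and concavity give $\log Q(2)\ge-C\lambda$. Concavity and (6) then give
$$\log\Psi(G,1)\ge\tfrac12\log\Psi(2G,0)+\tfrac12\log Q(2)\ge-\operatorname{tr}G-C\lambda .$$
By (4) and Jensen's inequality, $\mathcal P\ge e^{-C\lambda}\ge1-C\lambda$.

*Typical assignments.* From here on, constants may depend on $D,\delta$. For each $\varepsilon>0$, the locations can be partitioned into at most $\nu(\varepsilon)=(1+4/\varepsilon)^D$ cells of diameter at most $\varepsilon$. The function $b^\circ$ is bounded by $2$ in modulus and is $2$-Lipschitz in each argument.

The numbers $-b^\circ_{ii}$ have mean $\bar b\ge\delta$, so at least $\delta n/4$ of them are at least $\delta/2$. Use cells of diameter $\delta/8$. Any two of these indices in one cell have $-b^\circ_{ij}\ge\delta/4$. By Cauchy–Schwarz, the mean of $(b^\circ)_-$ is at least $\kappa_0=\delta^3/(64\nu(\delta/8))$.

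Take $\kappa=\delta\kappa_0/2$. A transposition changes the sum defining typicality by at most $C\tau$. Under any of (b)–(d), a uniform $\pi$ is therefore typical except with probability $e^{-\gamma n}$.

*Parts (b) and (c).* Concavity gives $Q(\frac12)^2\ge\Psi(G,1)\Psi(-G,0)$. For $\tau\le1/2$, (4), (6) and Cauchy–Schwarz yield

$$\mathcal P\le e^{4\tau}\big(E_\pi Q(\tfrac12)^4\big)^{1/2}\big(E_\pi e^{2Y}\big)^{1/2},\qquad Y=-\operatorname{tr}G+2\|G\|^2/n.\tag{11}$$

For typical $\pi$, Lemmas 5 and 6 give $Q(\frac12)^4\le e^{-y}$. Here $y=\gamma\lambda$ in case (b), and $y=\gamma(\lambda+\lambda^2)$ in case (c), with $\gamma$ independent of $\eta\le\eta_0$. Since $\lambda^2\le n$, we may decrease $\gamma$ so that atypical assignments have probability at most $e^{-y}/2$. As $Q\le1$,
$$E_\pi Q(\tfrac12)^4\le e^{-y}(1+y/2)\le e^{-y/2}.$$

In case (b), a transposition changes $\operatorname{tr}G$ by at most $C\tau$, and $\|G\|^2/n\le4\lambda^2$. Thus $\log Ee^{2Y}\le C\lambda^2$, and (11) gives
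$$\log\mathcal P\le4\tau+C\lambda^2-\gamma\lambda.$$
For small $\lambda$ and large $n$, this proves (b).

In case (c), $G=Ab^\circ$. With the original names of the locations restored,
$$Y=-\sum_{k,l}A_{kl}b^\circ_{\pi(k)\pi(l)}+\frac2n\sum_{k,l}(A^2)_{kl}\big((b^\circ)^2\big)_{\pi(k)\pi(l)} .$$
The terms with $k=l$ total at most $8\eta\lambda^2$. Lemma 7 applies to the others with $\rho=C\tau$, provided $\tau\le\tau_0$ for a small absolute $\tau_0\le1/2$. Hence
$$\log\mathcal P\le C\tau+C\eta\lambda^2-\gamma(\lambda+\lambda^2).$$
For small $\eta$ and large $n$, this proves (c).

*Part (d).* The matrix $A^\circ=(A_{kl}-\tau/n)$ has operator norm at most $\eta\tau$. Its diagonal shows that $1/n\le\eta$, so $A_{kl}\le2\eta\tau$. After a reduction of $\eta$, part (c) settles the case $\tau\le\tau_0$.

Let $\tau>\tau_0$, and let $f$ be $b^\circ$ or $(b^\circ)_-$. Up to an error of $4\varepsilon$ in each entry, $f$ equals a matrix constant on pairs of cells of diameter $\varepsilon$. That matrix has rank at most $\nu(\varepsilon)$ and Frobenius norm at most $2n$. So for every $\pi$,
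$$\Big|\sum A^\circ_{kl}f_{kl}\Big|\le\big(8\varepsilon+2\eta\sqrt{\nu(\varepsilon)}\big)\tau n=:\varepsilon'\tau n.$$
We can make $\varepsilon'$ arbitrarily small by choosing $\varepsilon$ and then $\eta$. Then every $\pi$ is typical and $|\operatorname{tr}G|\le\varepsilon'\tau n$. Also $\|G\|=\|A^\circ b^\circ\|\le2\eta\tau n$.

Put $u=\tau_0/(2\tau)$, and write $(0,u)$ as a convex combination of $(G,1)$ and $(-uG/(1-u),0)$. Concavity, (6) and Lemma 6 give
$$u\log\Psi(G,1)\le\log Q(u)+u|\operatorname{tr}G|+4u^2\|G\|^2/n+2\le-\gamma n,$$
for small $\varepsilon',\eta$ and large $n$. Thus $\Psi(G,1)\le e^{-\gamma n\tau}$ for every $\pi$, and (4) proves (d). ∎

**9.** The proof suggests an economic reading of the square root. When every location is occupied, a cheap rearrangement is a long chain of displacements, involving on the order of $\sqrt n$ plants. This length was observed numerically for random matchings by [Houdayer and Martin]. By Lemma 1(ii), a single schedule of prices cannot in general quote two trading partners their true marginal freight at once. The resulting inducements accumulate along the chain. Rents cannot remove them, because rents cancel around a closed chain.

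For Gumbel revenues, under the conditions of (a) and (b) together, the probability of failure is of exact order $\tau\sqrt n$ while that quantity is small. This includes the flows of the travelling salesman problem. That failure becomes nearly certain as $\tau\sqrt n\to\infty$ has been proved only under the conditions of (c) or (d). The corresponding statement for plants with very few partners or with unequal tonnages is left open, as is the case of other revenue distributions.
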